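# Order-Optimal Preview Bounds for Quadratic ISS-Lyapunov Functions of Linear Impulsive Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying ISS-Lyapunov function of an impulsive switched system may depend on the future of the switching signal. We determine what is lost when it may look only $h$ time units ahead. We consider linear systems of dimension $n\ge2$ that are exponentially stable uniformly over an average dwell time class, and quadratic Lyapunov functions that give up a margin $\varepsilon$ in the decay rate. Let $N$ be the bound on the number of switches in time $1/\varepsilon$, and let $H=1/(\varepsilon h)$. In the worst case over systems and state norms, the smallest distortion of such a function, divided by the squared overshoot of the system, equals
$$n^2+nN\min\{n,\ \ln(1+H/N)\}$$
up to absolute constant factors. We also construct a planar system that is ISS under arbitrary switching, but for which every choice of decreasing ISS-Lyapunov functions without preview fails to be uniformly smooth along some signal. With any positive preview, the same system has uniformly bounded quadratic ones.

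**Index Terms.** ISS, impulsive systems, switched systems, converse Lyapunov theorems, average dwell time, preview.

## I. Introduction

Impulsive switched systems combine several flows with abrupt changes of the state. Their input-to-state stability (ISS) is usually verified by a Lyapunov function together with an average dwell time condition [2], [3]. Converse theorems tell us whether such a function must exist [1], [4]. To be evaluated while the system runs, however, the function must be determined by the part of the switching signal that is available at the time.

Both questions appear in the work of Ahmed, Bachmann, and Trenn [1]. Their converse theorem [1, Thm. 13] concerns a time-varying decreasing ISS-Lyapunov function for a signal that is given on the whole time axis. Their construction [1, Thm. 15] uses only the past of the signal, and their LMI criterion [1, Thm. 19] uses quadratic functions of the current mode. These two results provide only sufficient conditions. It is natural to ask whether the converse theorem can be improved so that its function is quadratic, or at least uniformly smooth, and also independent of the future.

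We show that it cannot, even for linear systems, and we quantify the obstruction. We allow the function to see the signal $h$ time units ahead, and we measure its quality by the *distortion* $\kappa$ in $\kappa^{-1}\|x\|^2\le W_\sigma(t,x)\le\|x\|^2$. Then $\sqrt\kappa$ is the overshoot that $W_\sigma$ certifies. Our contributions are the following.

- For a planar system with three modes, decreasing ISS-Lyapunov functions cannot be both free of preview and uniformly smooth for all signals (Theorem 4). This holds for arbitrary comparison functions and decay rates.
- For every dimension $n\ge2$, dwell time, chatter bound, and preview, we give a lower bound on the distortion of quadratic functions (Theorem 5). The examples use the $\ell_1$ norm, which is itself a common Lyapunov function for them.
- For every linear system that is exponentially stable uniformly over the signal class, we construct quadratic functions that meet this bound up to an absolute factor and the squared overshoot (Theorem 6). The estimate does not depend on the number of modes or the speed of the flows.

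Table I summarizes the results in the notation of the abstract.

*Table I. Worst-case distortion divided by the squared overshoot, up to absolute factors.*

| Preview | Distortion |
|---|---|
| very short or none, $H\ge Ne^n$ | $n^2N$ |
| intermediate, $N\le H\le Ne^n$ | $n^2+nN\ln(1+H/N)$ |
| long, $H\le N$ | $n^2+nH$ |

Quadratic Lyapunov functions that depend on the past or future of a discrete-time switching sequence are studied in [5]–[7]. Those works characterize stability or performance by the existence of such functions. They do not give the distortion that a prescribed preview forces. Online approximation of growing convex bodies by nested ellipsoids is studied in [8], with guarantees in terms of the aspect ratio and without preview or dwell time.

The closest quantitative work is that of Li and Zhou [9] on a single stable matrix, whose minimal polynomial has degree $d\ge2$. They show that the best quadratic bound exceeds the Euclidean transient peak by a factor less than $2(d-1)$, and that this constant is sharp. Under a discrete-time spectral margin $\delta$, they obtain the order $\sqrt{d\min\{d,1+\log(1/\delta)\}}$. Thus our term $n^2$ reflects a phenomenon that occurs without switching. What we add is the dependence on $N$ and $h$, for which we know of no earlier matching bounds. Lemmas 9 and 10 are tools for this purpose. They adapt the separated time scales and the realization argument of [9], together with the midpoint splitting of Boyd and Doyle [10].

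Section II formulates the problem, and Section III presents the planar example. Section IV proves the lower bound, and Section V gives the matching construction. Section VI concludes, and the technical lemmas are proved in the Appendix.

## II. Preliminaries and Problem Formulation

Let $n\ge2$, and let $\|\cdot\|$ be a norm on $\mathbb R^n$ with closed unit ball $K$. We use the same symbol for induced norms. The polar of a symmetric convex body $K$ is $K^\circ=\{f:|f^\top x|\le1\text{ for all }x\in K\}$. We write $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

A *switching signal* is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\mathcal M$ whose switching instants $0<t_1<t_2<\dots$ have no finite accumulation point. The mode set $\mathcal M$ may be infinite. We consider
$$\Sigma:\quad \dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t_i)=J_{\sigma(t_i^-)}x(t_i^-),$$
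with $\|B_p\|\le\bar b$ for all $p\in\mathcal M$ and some $\bar b>0$. As in [1], the jump belongs to the mode that is left. Inputs in the jumps are treated in Remark 8. The transition matrix $\Phi_\sigma(t,s)$ for $u=0$ includes the jumps in $(s,t]$.

Given $\tau>0$ and $N_0\in[1,\infty]$, let $\Omega$ be the set of signals that have at most $N_0+(t-s)/\tau$ switches in every interval $(s,t]$. This is the dwell time condition of [1] with $\tau_p=\tau$ and $T_{\mathcal S}=N_0\tau$. For $N_0=\infty$, all signals are allowed. We assume that there are $M\ge1$ and $\lambda>0$ such that
$$\Psi_\sigma(t,s):=e^{\lambda(t-s)}\Phi_\sigma(t,s)\quad\text{satisfies}\quad\|\Psi_\sigma(t,s)\|\le M\qquad(\sigma\in\Omega,\ t\ge s\ge0).\tag{1}$$

**Definition 1.** A *rule* assigns to every $\sigma\in\Omega$ a function $W_\sigma:[0,\infty)\times\mathbb R^n\to[0,\infty)$. It has *preview* $h\in[0,\infty]$ if $W_\sigma(t,\cdot)=W_{\sigma'}(t,\cdot)$ whenever $\sigma=\sigma'$ on $[0,t+h]$.

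The whole past is available to a rule. We call a matrix function *regular* for $\sigma$ if it is right-continuous, has left limits, and is continuous outside the switching instants of $\sigma$.

**Definition 2.** Let $0<\varepsilon<2\lambda$. A rule is *quadratic with loss $\varepsilon$ and distortion $\kappa$* if $W_\sigma(t,x)=x^\top P_\sigma(t)x$, where $P_\sigma$ is symmetric and regular, and
$$\kappa^{-1}\|x\|^2\le W_\sigma(t,x)\le\|x\|^2,\qquad W_\sigma(t,\Phi_\sigma(t,s)x)\le e^{-(2\lambda-\varepsilon)(t-s)}W_\sigma(s,x)$$
for all $\sigma\in\Omega$, $x\in\mathbb R^n$, and $t\ge s\ge0$.

In terms of $Q_\sigma=P_\sigma^{-1}$, these conditions are equivalent to
$$Q_\sigma(t)\succeq xx^\top\ \ (x\in K),\qquad f^\top Q_\sigma(t)f\le\kappa\ \ (f\in K^\circ),\tag{2}$$
$$Q_\sigma(t)\succeq e^{-\varepsilon(t-s)}\Psi_\sigma(t,s)Q_\sigma(s)\Psi_\sigma(t,s)^\top.\tag{3}$$

**Remark 3.** Such a $W_\sigma$ is a decreasing ISS-Lyapunov function in the sense of [1, Def. 11]. Indeed, put $a=\lambda-\varepsilon/2$. Since $\sqrt{W_\sigma(t,\cdot)}$ is a norm, variation of constants shows that the upper Dini derivative of $\sqrt{W_\sigma}$ along flows is at most $-a\sqrt{W_\sigma}+\bar b\|u\|_\infty$. Hence $\frac{d}{dt}W_\sigma\le-aW_\sigma$ whenever $W_\sigma\ge(2\bar b\|u\|_\infty/a)^2$. Jumps do not increase $W_\sigma$.

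Our aim is to find the smallest $\kappa$ for a given preview. The answer is expressed through
$$N=N_0+\frac1{\varepsilon\tau},\qquad H=\frac1{\varepsilon h},\qquad\Lambda=\min\Big\{nN,\ N\ln\Big(1+\frac HN\Big)\Big\},\qquad\Gamma=n^2+n\Lambda.\tag{4}$$
For $N=\infty$ we set $\Lambda=H$. Thus $\Gamma$ is finite unless $h=0$ and $N_0=\infty$. We will use
$$\Lambda\le H\quad\text{in all cases},\qquad\Lambda\ge H\ln2\quad\text{if }H\le N.$$
The quantities in (4) do not depend on the unit of time. In the proofs of Theorems 5 and 6, we therefore assume that $\varepsilon=1$.

## III. Obstruction to Smooth ISS-Lyapunov Functions Without Preview

We start with the case $h=0$, $N_0=\infty$, where the obstruction is not restricted to quadratic functions. Let $\Sigma_0$ be the planar system with modes $\{0,+1,-1\}$ and
$$A_p=-I,\qquad B_p=I,\qquad J_0=I,\qquad J_{\pm1}=\begin{pmatrix}1&\pm1\\0&0\end{pmatrix}.$$
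We use the $\ell_1$ norm. Then (1) holds for all signals with $M=\lambda=1$, and $\|x\|_1$ is a decreasing ISS-Lyapunov function for every signal.

We call $W_\sigma$ *uniformly smooth* if it is differentiable in $x$ and $\nabla_xW_\sigma(t,\cdot)$ is uniformly continuous on bounded sets, uniformly in $t$.

**Theorem 4.** *For every rule for $\Sigma_0$ that is defined on all signals and has preview $0$, there is a signal $\sigma$ for which at least one of the following properties fails:*

1. *$\alpha_1(\|x\|_1)\le W_\sigma(t,x)\le\alpha_2(\|x\|_1)$ for all $t,x$ and some $\alpha_1,\alpha_2\in\mathcal K_\infty$;*
2. *$W_\sigma$ does not increase along solutions with $u=0$;*
3. *$W_\sigma$ is uniformly smooth.*

Every decreasing ISS-Lyapunov function has the first two properties. The functions $\alpha_1,\alpha_2$ and the modulus of smoothness may depend on $\sigma$.

*Proof.* We may assume that every $W_\sigma(t,\cdot)$ is differentiable. Assign to each pair $(R,k)$ of positive integers its own interval $[a,a+1)$, so that these intervals tile $[0,\infty)$. On the interval of $(R,k)$, put
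$$s_i=a+\frac ik,\qquad\xi_i=e^{-i/k}\Big(1+\frac{iR}k\Big)e_1,\qquad i=0,\dots,k.$$
We define $\sigma$ recursively. Set $\sigma(s_i)=0$. This determines $W_\sigma(s_i,\cdot)$, so we can choose $p_i\in\{\pm1\}$ with $p_i\,\partial_{x_2}W_\sigma(s_i,\xi_i)\le0$. Let $\sigma=0$ on the first half of $[s_i,s_{i+1})$ and $\sigma=p_i$ on the second half.

Suppose that all three properties hold for this signal. Let $\omega_R$ be a modulus of continuity of $\partial_{x_2}W_\sigma(t,\cdot)$ on $\{\|x\|_1\le1+R\}$, valid for all $t$. The solution that starts at time $s_i$ in $\xi_i+p_ie^{-i/k}(R/k)e_2$ reaches $\xi_{i+1}$ at time $s_{i+1}$. By property 2 and the choice of $p_i$,
$$W_\sigma(s_{i+1},\xi_{i+1})\le W_\sigma(s_i,\xi_i)+\frac Rk\,\omega_R(R/k).$$
Summing over $i$ gives
$$\alpha_1\big((1+R)/e\big)\le\alpha_2(1)+R\,\omega_R(R/k)$$
for all $R$ and $k$. Letting first $k\to\infty$ and then $R\to\infty$ yields a contradiction. ∎

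In particular, no such rule consists of decreasing ISS-Lyapunov functions that are polynomials in $x$ of degree bounded in $t$. For such polynomials, the upper bound in property 1 bounds the coefficients and hence implies uniform smoothness.

## IV. Lower Bound for Quadratic ISS-Lyapunov Functions

We now allow both a dwell time and a preview.

**Theorem 5.** *Let $n\ge2$, $\tau>0$, $N_0\in[1,\infty]$, $h\in[0,\infty]$, and $0<\varepsilon<2\lambda$, with $\Gamma<\infty$. There is a system $\Sigma$ with finitely many modes that satisfies (1) in the $\ell_1$ norm, with $M=1$ and for all signals, and has the following property. Every quadratic rule on $\Omega$ with preview $h$ and loss $\varepsilon$ has distortion*
$$\kappa\ge\Gamma/4000.$$

We first describe the mechanism. One coordinate $x_0$ serves as an accumulator. The others form about $n/L$ blocks, each with $L$ separated time scales. Every quadratic function has distortion of order $L^2$ on each block at some time during a dwell interval. The signal switches shortly after that time, and a jump with suitable signs adds the distortions of all blocks to that of $x_0$. Each round therefore costs about $nL$. The preview matters because it lets the fastest components decay before the jump, which limits $L$ to about $\ln(1+H/N)$.

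*Proof.* If $N_0=\infty$, we replace it by $\max\{1,H\}$. This shrinks $\Omega$, and the new $\Gamma$ is at least $\ln2$ times the old one. If $h=0$, we replace it by a positive number with $\ln(1+H/N)\ge n$, which leaves $\Gamma$ unchanged. A rule for the original data is also a rule for the new data. It thus suffices to prove $\kappa\ge\Gamma/2600$ for $N<\infty$ and $h>0$.

**Step 1: One block.** For an integer $L\ge1$ and $\theta>0$, let
$$D=\operatorname{diag}(a_1,\dots,a_L),\qquad a_j=\frac{\theta+1}2\big(169^{\,j-1}-1\big).\tag{5}$$
Equip $\mathbb R^L$ with the norm $\|z\|_{\rm v}=\sum_{j=1}^L|z_j-z_{j+1}|$, where $z_{L+1}=0$. After a linear change of coordinates, this is the $\ell_1$ norm.

The extreme points of its unit ball are the vectors $\pm(1,\dots,1,0,\dots,0)^\top$. Up to sign, $e^{-Dt}$ maps each of them to a nonnegative, nonincreasing vector with first entry $1$. Hence $e^{-Dt}$ has norm at most $1$ for $t\ge0$. Put
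$$b=(1,\dots,1)^\top,\qquad c=(1,-2,2,-2,\dots)^\top.$$
Then $\|b\|_{\rm v}=1$ and $|c^\top z|=|\sum_j(-1)^{j-1}(z_j-z_{j+1})|\le\|z\|_{\rm v}$.

If $\Lambda\le8n$, take $L=n$, $\theta=1$, and the single mode $A=-\lambda I-D$. By (2), (3), and Lemma 9 with $v=c$,
$$\kappa\ge(2n-1)^2/2\ge\Gamma/18.$$
From now on let $\Lambda>8n$. Then $N>8$ and $H>16$.

**Step 2: The system.** Set
$$d=\frac2N,\qquad\theta=\frac1{2d+2h},\qquad L=\min\Big\{n-1,\ 1+\Big\lfloor\log_{169}\Big(1+\frac HN\Big)\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac{n-1}L\Big\rfloor.$$
Since $1/\theta=4/N+2/H$, we have $1\le\theta\le N/4$ and $\theta\ge\min\{N,H\}/6$. Also $L\ge\max\{1,\Lambda/(6N)\}$, because $\ln169<6$. Distinguishing $H\ge N$ from $H<N$, we obtain
$$L\theta\ge\Lambda/36.\tag{6}$$
Moreover, $q\ge n/(4L)$ and $e^{-(2h+d)}\ge1/2$.

With $D$ from (5), we have $2ha_L\le2h\theta H/N\le1/2$. Therefore $v:=e^{-2hD}c$ satisfies
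$$\|v\|_1\ge1+2(L-1)e^{-1/2}\ge L.$$

The state is $x=(x_0,z^1,\dots,z^q,w)$, where $x_0\in\mathbb R$, $z^i\in\mathbb R^L$, and $w$ contains the remaining coordinates. Its norm is $|x_0|+\sum_i\|z^i\|_{\rm v}+\|w\|_1$, which is again $\ell_1$ in suitable coordinates. Let $e_0$ be the first coordinate vector. The modes are $0$ and $p\in\{\pm1\}^q$, with
$$A_0=-\lambda I-\operatorname{diag}(0,D,\dots,D,0),\qquad J_0=I,$$
$$A_p=-\lambda I,\qquad J_px=\Big(x_0+\sum_{i=1}^qp_i\,c^\top z^i\Big)e_0.$$
The input matrices are arbitrary. By Step 1, condition (1) holds for all signals with $M=1$.

**Step 3: One round.** Fix a quadratic rule, and let $\bar k=\lfloor N/2\rfloor$. We construct signals $\sigma_0,\dots,\sigma_{\bar k}$ and times $s_k$ such that $\sigma_k=0$ on $[s_k,\infty)$. The signal $\sigma_k$ will have $2k$ switches, at mutual distance at least $d$.

Any such signal belongs to $\Omega$. Indeed, an interval with $j\ge2$ switches has $j\le N$ and length at least $(j-1)d\ge j/N$. The number of switches permitted in it is therefore at least
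$$N_0+\frac j{N\tau}\ge\frac jN\Big(N_0+\frac1\tau\Big)=j.$$

Start with $\sigma_0\equiv0$ and $s_0=0$. Given $\sigma_k$, write
$$y_k=e_0^\top Q_{\sigma_k}(s_k)e_0,\qquad Q(t)=Q_{\sigma_k}(s_k+d+t)\quad(t\ge0).$$
By (2) and (3), the diagonal block $Q^{ii}(t)$ that belongs to $z^i$ satisfies the hypotheses of Lemma 9. Hence $g(t):=\sum_iv^\top Q^{ii}(t)v$ satisfies
$$\int_0^\infty\theta e^{-\theta t}g(t)\,dt\ge\frac{qL^2}2\ge\frac{nL}8=:g_0.$$
Since $\int_0^\infty\theta e^{-\theta t}(1+\theta t)\,dt=2$, there is $t\ge0$ with $g(t)\ge g_0(1+\theta t)/2$. Fix this $t$.

For $p\in\{\pm1\}^q$, let $v_p=(1,p_1v,\dots,p_qv,0)$. The mean of $v_p^\top Q(t)v_p$ over all $p$ is $e_0^\top Q(t)e_0+g(t)$. By (3), we can thus choose $p$ with
$$v_p^\top Q(t)v_p\ge e^{-(d+t)}y_k+g_0(1+\theta t)/2.$$
Put $\Delta_k=2d+2h+t$ and $s_{k+1}=s_k+\Delta_k$. Define $\sigma_{k+1}=p$ on $[s_{k+1}-d,s_{k+1})$ and $\sigma_{k+1}=\sigma_k$ elsewhere.

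The two signals agree on $[0,s_k+d+t+h]$, so $Q_{\sigma_{k+1}}(s_k+d+t)=Q(t)$. Furthermore,
$$e_0^\top\Psi_{\sigma_{k+1}}(s_{k+1},s_k+d+t)=v_p^\top.$$
Using (3) and $1+\theta t=\theta\Delta_k$, we conclude that
$$y_{k+1}\ge e^{-(2h+d)}v_p^\top Q(t)v_p\ge e^{-\Delta_k}y_k+\frac{g_0\theta}4\Delta_k\ge e^{-\Delta_k}y_k+\frac{g_0\theta}4\big(1-e^{-\Delta_k}\big).$$

**Step 4: Accumulation.** By induction, $y_k\ge\frac14g_0\theta(1-e^{-s_k})$. Since $\bar k\ge N/4$, we have $s_{\bar k}\ge2d\bar k\ge1$. Now $e_0\in K^\circ$, so (2) and (6) give
$$\kappa\ge y_{\bar k}\ge\frac{g_0\theta}8=\frac{nL\theta}{64}\ge\frac{n\Lambda}{2304}.$$
Finally, $\Lambda>8n$ implies $\Gamma\le\frac98n\Lambda$. Hence $\kappa\ge\Gamma/2592$. ∎

## V. Construction of ISS-Lyapunov Functions With Preview

We next show that the order in Theorem 5 cannot be increased.

**Theorem 6.** *Let $\Sigma$ satisfy (1) in an arbitrary norm. Let $0<\varepsilon<2\lambda$ and $h\in[0,\infty]$, with $\Gamma<\infty$. Then there is a quadratic rule on $\Omega$ with preview $h$, loss $\varepsilon$, and distortion*
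$$\kappa\le128M^2\Gamma.$$

The rule predicts that no switch will occur beyond those it can see, and it computes a Lyapunov function for the predicted signal. We call this a plan. When the prediction is about to fail, the rule starts a new plan and keeps the old one as an exponentially discounted term in $Q_\sigma$. Without preview, abandoning a plan costs order $n^2$. With preview, it suffices to abandon plans at $m$ prescribed instants, where the cost is only of order $n\ln(m+1)$.

To define plans, let $K_\sigma(t)$ be the closed convex hull of $\bigcup_{0\le s\le t}\Psi_\sigma(t,s)K$. This set depends only on $\sigma|_{[0,t]}$, and
$$K\subseteq K_\sigma(t)\subseteq MK,\qquad\Psi_\sigma(t,s)K_\sigma(s)\subseteq K_\sigma(t).$$
For $R\succeq0$, put $\rho_t(R)=\max\{f^\top Rf:f\in K_\sigma(t)^\circ\}$. This functional is monotone and sublinear. The above inclusions give
$$\rho_t\big(\Psi_\sigma(t,s)R\,\Psi_\sigma(t,s)^\top\big)\le\rho_s(R),\qquad f^\top Rf\le M^2\rho_t(R)\quad(f\in K^\circ).\tag{7}$$

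Let $G\subset[0,\infty)$ have $m\ge1$ elements. A *plan* for $(\sigma,G)$ is a regular, positive definite matrix function $R$ on $[0,\infty)$ such that, for all $t\ge s\ge0$,
$$R(t)\succeq xx^\top\ \ (x\in K),\qquad R(t)\succeq\Psi_\sigma(t,s)R(s)\Psi_\sigma(t,s)^\top,\tag{8}$$
$$\rho_t(R(t))\le9n^2,\qquad\rho_t(R(t))\le5n\ln(m+1)\ \text{ if }t\in G.\tag{9}$$
Plans exist by Lemma 11. We fix one for each pair $(\sigma,G)$ with $\sigma\in\Omega$.

*Proof of Theorem 6.* If $h=\infty$, take for $Q_\sigma$ the plan for $(\sigma,\{0\})$. Let now $h<\infty$ and $\sigma\in\Omega$.

**Step 1: Restarts.** We define restart times $0=r_0<r_1<\dots$, predicted signals $\sigma_j$, and sets $G_j$. In each case, $R_j$ denotes the plan for $(\sigma_j,G_j)$.

*Case 1: $\Lambda=nN<\infty$.* The times $r_j$, $j\ge1$, are the switching instants of $\sigma$. Put $\sigma_j(t)=\sigma(\min\{t,r_j\})$ and $G_j=\{0\}$. If there is a last restart $r_j$, set $r_{j+1}=\infty$.

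*Case 2: otherwise.* Here $h>0$. Let $m=\max\{1,\lceil H/N\rceil\}$, and put
$$\sigma_j(t)=\sigma(\min\{t,r_j+h\}),\qquad G_j=\{r_j+h,\dots,r_j+mh\}.$$
Let $r_{j+1}$ be the first $r\in G_j$ such that $\sigma$ switches in $(r,r+h]$. If there is none, let $r_{j+1}=r_j+mh$.

In both cases, $\sigma_j\in\Omega$ and $\sigma_j=\sigma$ on $[0,r_{j+1})$. In Case 2, the signals also agree at $r_{j+1}$. The restarts up to time $t$, and their plans, are determined by $\sigma|_{[0,t+h]}$.

**Step 2: The rule.** We drop the index $\sigma$ from $\Psi$. For $j\ge1$, let
$$C_j=\lim_{s\uparrow r_j}\Psi(r_j,s)R_{j-1}(s)\Psi(r_j,s)^\top.$$
By (7) and (9), $\rho_{r_j}(C_j)\le9n^2$. In Case 2, we have $C_j\preceq R_{j-1}(r_j)$ by (8), with equality if $r_j$ is not a switching instant. Since $r_j\in G_{j-1}$, it follows in this case that $\rho_{r_j}(C_j)\le5n\ln(m+1)$.

We introduce weights $\vartheta_j$ to keep the rule continuous between switches. Let $\vartheta_j\equiv1$ if $j=0$ or if $r_j$ is a switching instant. Otherwise we are in Case 2, and we put $\vartheta_j(t)=\min\{1,(t-r_j)/\delta_j\}$. Here $\delta_j\in(0,h]$ is chosen from $(\sigma_j,r_j)$ so that $\sigma$ is constant on $[r_j,r_j+\delta_j]$ and
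$$e^{u}\big\|e^{-(A_{\sigma(r_j)}+\lambda I)u}\big\|^2\le2\qquad(0\le u\le\delta_j).\tag{10}$$
For $t\in[r_j,r_{j+1})$, define
$$Q_\sigma(t)=2\vartheta_j(t)R_j(t)+2\sum_{i=1}^je^{-(t-r_i)}\Psi(t,r_i)C_i\Psi(t,r_i)^\top.\tag{11}$$

By Step 1, this rule has preview $h$. It is regular: at a restart that is not a switching instant, $\vartheta_{j-1}$ has reached $1$, the new term $C_j$ equals $R_{j-1}(r_j)$, and $\vartheta_j(r_j)=0$.

Inequality (3) holds between restarts by (8), because $\vartheta_j$ is nondecreasing. It holds across a restart by the definition of $C_j$.

The first condition in (2) follows from (8) when $\vartheta_j(t)=1$. When $\vartheta_j(t)<1$, it follows from the term $i=j$ in (11). Indeed, $C_j\succeq yy^\top$ for all $y\in K$, and (10) gives $\|\Psi(t,r_j)^{-1}x\|^2\le2e^{-(t-r_j)}$ for all $x\in K$.

**Step 3: The distortion.** Let $\nu$ bound the number of restarts $r_i$, $i\ge1$, in any interval $(s-1,s]$. Then
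$$\sum_{i=1}^je^{-(t-r_i)}\le\frac\nu{1-e^{-1}}\le1.6\,\nu.$$
In Case 1 we can take $\nu=N$. Then (7), (9), and (11) give
$$\rho_t(Q_\sigma(t))\le18n^2+29n^2N\le128\,\Gamma.$$

In Case 2, the restarts are multiples of $h$, so $\nu=H+1$ is admissible. If $H\le N$, then $m=1$ and $\nu\ln(m+1)\le\Lambda+1$.

If $H>N$, we count the two kinds of restarts in $(s-1,s]$ separately. At most $1+H/m\le1+N$ of them end a plan of full length $mh$. Every other restart $r_i$ is followed by a switch in $(r_i,r_i+h]$. These intervals are disjoint, and all but the last lie in $(s-1,s]$. So there are at most $N+1$ restarts of this kind. We can therefore take $\nu=4N$. Since $m+1\le(1+H/N)^2$, we obtain $\nu\ln(m+1)\le8\Lambda$.

In both situations,
$$\rho_t(Q_\sigma(t))\le18n^2+16n\,\nu\ln(m+1)\le18n^2+16n(8\Lambda+1)\le128\,\Gamma.$$
The second condition in (2) now follows from (7). ∎

**Corollary 7.** *Fix $n\ge2$, $\tau$, $N_0$, $\varepsilon$, and $h$ with $\Gamma<\infty$. For a norm and a system satisfying (1) with $2\lambda>\varepsilon$, take the infimum of $\kappa/M^2$ over all quadratic rules with preview $h$ and loss $\varepsilon$. The supremum of this quantity over all such norms and systems lies between $\Gamma/4000$ and $128\,\Gamma$.*

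*Proof.* Combine Theorems 5 and 6. ∎

In this worst-case sense, a preview shorter than $e^{-n}/(\varepsilon N)$ is no better than none, and a preview of $1/(n\varepsilon)$ is as good as knowing the whole signal. For $N_0=\infty$ and any $h>0$, Theorem 6 gives the finite bound $128M^2(n^2+n/(\varepsilon h))$. In particular, the obstruction of Theorem 4 disappears with any positive preview.

**Remark 8.** If $N<\infty$, the jumps may also contain an input term $E_pu$ with uniformly bounded matrices $E_p$. Apply Theorem 6 with loss $\varepsilon/3$, which at most triples $\Gamma$. In the spirit of the correction term of [1, Thm. 15], multiply $W_\sigma$ by $e^{-w(t)}$, where
$$w(t)=\frac1{3N}\sum_{t_i\le t}e^{-\varepsilon(t-t_i)}\le\frac23.$$
Between switches, $-\dot w\le2\varepsilon/3$. The new rule thus has preview $h$, loss $\varepsilon$, and distortion at most $768M^2\Gamma$. For $u=0$, it contracts by the factor $e^{-1/(3N)}$ at every jump. This absorbs $E_pu$ whenever $W_\sigma$ exceeds a fixed multiple of $\|u\|_\infty^2$.

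## VI. Conclusion

The converse theorem of [1] cannot be strengthened, under arbitrary switching, to give uniformly smooth functions that are independent of the future signal. For uniformly exponentially stable linear systems under average dwell time, we determined the worst-case cost of limited preview for quadratic functions up to absolute constants. We have not optimized these constants. The lower bound is attained in the $\ell_1$ norm with $M=1$, by systems that depend on the parameters. The sharp dependence on $n$ and $M$ for the Euclidean norm remains open.

## VII. Appendix

### A. Technical Lemmas

**Lemma 9.** *Let $D$ be given by (5), and let $b=(1,\dots,1)^\top$. Let $Q:[0,\infty)\to\mathbb R^{L\times L}$ be symmetric, bounded, and measurable, with*
$$Q(t)\succeq bb^\top,\qquad Q(t+u)\succeq e^{-u}e^{-Du}Q(t)e^{-Du}\qquad(t,u\ge0).$$
*Then $\bar Q=\int_0^\infty\theta e^{-\theta t}Q(t)\,dt$ satisfies $v^\top\bar Qv\ge\frac12\|v\|_1^2$ for all $v\in\mathbb R^L$.*

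*Proof.* Restricting the integral to $[u,\infty)$ gives
$$\bar Q\succeq e^{-(\theta+1)u}e^{-Du}\bar Qe^{-Du}.$$
Differentiation at $u=0$ shows that the matrix with entries $(169^{j-1}+169^{k-1})\bar Q_{jk}$ is positive semidefinite. Its principal minors of order two yield
$$|\bar Q_{jk}|\le2\cdot13^{-|j-k|}\big(\bar Q_{jj}\bar Q_{kk}\big)^{1/2}.$$
Let $\Delta$ be the diagonal part of $\bar Q$. The off-diagonal absolute row sums of $\Delta^{-1/2}\bar Q\Delta^{-1/2}$ are at most $4\sum_{i\ge1}13^{-i}=1/3$. Hence $\frac23\Delta\preceq\bar Q\preceq\frac43\Delta$.

From $bb^\top\preceq\bar Q\preceq\frac43\Delta$, we get $\sum_j\Delta_{jj}^{-1}\le4/3$. By the Cauchy–Schwarz inequality,
$$\|v\|_1^2\le\tfrac43\,v^\top\Delta v\le2\,v^\top\bar Qv.\qquad∎$$

The separation argument at the end of the next proof is standard in Hilbert space factorization; see [11].

**Lemma 10.** *Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(m)}$ be norms on $\mathbb R^n$, and let $\|T_kx\|_{(k)}\le\|x\|_{(k-1)}$ for $2\le k\le m$. Put $\mu=\min\{4n^2,\,2n\ln(m+1)\}$. Then there are symmetric matrices $P_k$ with*
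$$T_k^\top P_kT_k\preceq P_{k-1},\qquad\mu^{-1}\|x\|_{(k)}^2\le x^\top P_kx\le\|x\|_{(k)}^2.$$
*For an infinite sequence of norms, the same holds with $\mu=4n^2$.*

*Proof.* For a matrix $X$ with $n$ rows, let $\nu_k(X)=(\sum_j\|Xe_j\|_{(k)}^2)^{1/2}$. This is a norm on matrices of a fixed size, and $\nu_k(XF)\le\nu_k(X)\|F\|_F$. Set $T_1=0$ and $Z_0=0$. In Steps 1 and 2 we prove the following claim: if $Z_k\succeq0$ and
$$Z_k+Y_kY_k^\top=T_kZ_{k-1}T_k^\top+X_kX_k^\top\qquad(1\le k\le m),\tag{12}$$
then
$$\mathcal Y:=\sum_k\nu_k(Y_k)^2\le\mu\sum_k\nu_k(X_k)^2=:\mu\mathcal X.$$
Below, a contraction is a matrix of spectral norm at most $1$.

**Step 1: A realization.** By (12), the matrices $\mathcal G=(T_kZ_{k-1}^{1/2}\ \ X_k)$ and $\mathcal G'=(Z_k^{1/2}\ \ Y_k)$ satisfy $\mathcal G\mathcal G^\top=\mathcal G'\mathcal G'^\top$. Hence $\mathcal G'=\mathcal GU_k$, where $U_k=\mathcal G^\dagger\mathcal G'$ is a contraction of rank at most $n$, and $\dagger$ denotes the pseudoinverse. Write
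$$U_k=\begin{pmatrix}a_k&c_k\\b_k&d_k\end{pmatrix}=\begin{pmatrix}u_k\\u_k'\end{pmatrix}\begin{pmatrix}v_k&v_k'\end{pmatrix},$$
where both factors are contractions with inner dimension at most $n$. Iterating the identities $\mathcal G'=\mathcal GU_k$ gives
$$Y_t=\sum_{s\le t}T_t\cdots T_{s+1}X_sF_{st},\qquad F_{tt}=d_t,\qquad F_{st}=b_sa_{s+1}\cdots a_{t-1}c_t\quad(s<t).\tag{13}$$

For $s\le r\le t$, we have $F_{st}=p_{sr}q_{rt}$, where $p_{rr}=u_r'$, $q_{rr}=v_r'$, and otherwise
$$p_{sr}=b_sa_{s+1}\cdots a_{r-1}u_r,\qquad q_{rt}=v_ra_{r+1}\cdots a_{t-1}c_t.$$
The block columns $O_k=(b_sa_{s+1}\cdots a_k)_{s\le k}$ are contractions by induction, since $O_k=\operatorname{diag}(O_{k-1},I)\binom{a_k}{b_k}$. Therefore $(p_{sr})_{s\le r}=\operatorname{diag}(O_{r-1},I)\binom{u_r}{u_r'}$ is a contraction. In the same way, the block row $(q_{rt})_{t\ge r}$ is a contraction. Both have rank at most $n$, and so does their product. Thus, for every $r$,
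$$\sum_{s\le r}\|p_{sr}\|_F^2\le n,\qquad\sum_{t\ge r}\|q_{rt}\|_F^2\le n,\qquad\sum_{s\le r\le t}\|F_{st}\|_F^2\le n.\tag{14}$$

**Step 2: Two estimates.** By (13), we may assume $\mathcal X,\mathcal Y>0$. Put $\alpha_s=\nu_s(X_s)^2/\mathcal X$ and $\beta_t=\nu_t(Y_t)^2/\mathcal Y$. Equation (13) gives $\nu_t(Y_t)\le\sum_{s\le t}\nu_s(X_s)\|F_{st}\|_F$. Multiplying by $\nu_t(Y_t)$ and summing, we find
$$\sqrt{\mathcal Y/\mathcal X}\le\Theta:=\sum_{s\le t}\sqrt{\alpha_s\beta_t}\,\|F_{st}\|_F.$$
It remains to show that $\Theta^2\le\mu$.

For the logarithmic bound, let $\omega_{st}=\sum_{r=s}^t(\beta_r+1/m)$. By (14), $\sum_{s\le t}\omega_{st}\|F_{st}\|_F^2\le2n$. For each $s$,
$$\sum_{t\ge s}\frac{\beta_t}{\omega_{st}}\le\int_0^1\frac{d\xi}{\xi+1/m}=\ln(m+1).$$
The Cauchy–Schwarz inequality yields $\Theta^2\le2n\ln(m+1)$.

For the other bound, divide $[0,1)$ into consecutive half-open intervals $I_s$ of lengths $\alpha_s$, and also into intervals $I_t'$ of lengths $\beta_t$. Divide $[0,2)$ into consecutive intervals $I_r''$ of lengths $\alpha_r+\beta_r$. If $s\le t$, $\xi\in I_s$, $\eta\in I_t'$, and $\xi+\eta\in I_r''$, then $s\le r\le t$.

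Let $\bar p_r=\|p_{sr}\|_F/\sqrt{\alpha_s}$ on $I_s$ for $s\le r$, and $\bar p_r=0$ elsewhere. Let $\bar q_r=\|q_{rt}\|_F/\sqrt{\beta_t}$ on $I_t'$ for $t\ge r$, and $\bar q_r=0$ elsewhere. By (14), both functions have $L^2$ norm at most $\sqrt n$. Omitting empty intervals, we obtain
$$\Theta=\sum_{s\le t}\iint_{I_s\times I_t'}\frac{\|F_{st}\|_F}{\sqrt{\alpha_s\beta_t}}\,d\xi\,d\eta\le\sum_r\int_{I_r''}\int_{\mathbb R}\bar p_r(\xi)\,\bar q_r(\zeta-\xi)\,d\xi\,d\zeta\le2n.$$
This proves the claim.

**Step 3: Separation.** For a tuple $S=(S_1,\dots,S_m)$ of symmetric matrices, let $\pi(S)$ be the infimum of $\mu\mathcal X-\mathcal Y$ over all $X_k$, $Y_k$, and $Z_k\succeq0$ with
$$S_k+Z_k+Y_kY_k^\top=T_kZ_{k-1}T_k^\top+X_kX_k^\top\qquad(1\le k\le m).$$
These equations can always be solved with $Z_k=0$. Solutions for two tuples can be added, by concatenating columns and adding the $Z_k$. The claim gives $\pi(0)=0$. Hence $\pi$ is finite and sublinear. By the Hahn–Banach theorem, there are symmetric matrices $\hat P_k$ with $\sum_k\operatorname{tr}(\hat P_kS_k)\le\pi(S)$ for all $S$.

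We test this inequality on three tuples, whose unspecified entries are zero.

- For $S_k=xx^\top$, the choice $X_k=x$ gives $x^\top\hat P_kx\le\mu\|x\|_{(k)}^2$.
- For $S_k=-xx^\top$, the choice $Y_k=x$ gives $x^\top\hat P_kx\ge\|x\|_{(k)}^2$.
- For $S_{k-1}=-xx^\top$ and $S_k=T_kxx^\top T_k^\top$, the choice $Z_{k-1}=xx^\top$ gives $T_k^\top\hat P_kT_k\preceq\hat P_{k-1}$.

Now take $P_k=\hat P_k/\mu$. The statement for infinite sequences follows by a diagonal subsequence argument, since each $P_k$ ranges over a compact set. ∎

**Lemma 11.** *Under (1), there is a plan for every $\sigma\in\Omega$ and every set $G\subset[0,\infty)$ with $m\ge1$ elements.*

*Proof.* Let $\|\cdot\|_{(t)}$ be the norm with unit ball $K_\sigma(t)$, and let $\gamma=(9/8)^{1/4}$. Choose times $0=s_0<s_1<\dots\to\infty$ that include $G$ and all switching instants. Take them so close together that $\tilde A_k=A_{\sigma(s_k)}+\lambda I$ satisfies $\|e^{-\tilde A_ku}\|\le\gamma$ for $0\le u\le s_{k+1}-s_k$.

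We regard every $s_k$ as a node. If $s_k$ is a switching instant, we insert a further node $s_k^-$ before it. Its unit ball is the closed convex hull of $\bigcup_{s<s_k}\Psi_\sigma(s_k^-,s)K$. Otherwise, $s_k^-$ means $s_k$. The transition maps $\Psi_\sigma$ between nodes do not increase the corresponding norms.

Apply Lemma 10 to all nodes, obtaining quadratic forms $V'$. Apply it also to the $m$ nodes in $G$, obtaining forms $V''$. Extend $V''$ to every other node by composing the transition map to the next node in $G$ with the form at that node. After the last node in $G$, put $V''=0$.

The forms $V=(V'+V'')/2$ do not increase under the transition maps. At every node $t$, they satisfy
$$\frac{\|x\|_{(t)}^2}{8n^2}\le V_t(x)\le\|x\|_{(t)}^2.$$
On $G$, the denominator can be replaced by $4n\ln(m+1)$.

For $t\in[s_k,s_{k+1})$ and $x\in\mathbb R^n$, let $y(s)=e^{\tilde A_k(s-t)}x$ and $\zeta=(t-s_k)/(s_{k+1}-s_k)$. Define
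$$V(t,x)=(1-\zeta)\,V_{s_k}(y(s_k))+\zeta\,V_{s_{k+1}^-}(y(s_{k+1})).$$
This form is regular, and it does not increase under $\Psi_\sigma$.

For $s_k\le t<s_{k+1}$ and for $t=s_{k+1}^-$, the choice of the partition gives
$$\Psi_\sigma(t,s_k)K_\sigma(s_k)\subseteq K_\sigma(t)\subseteq\gamma\,\Psi_\sigma(t,s_k)K_\sigma(s_k).$$
Hence $\|y(s)\|_{(s)}$ varies by a factor of at most $\gamma$ between $s_k$ and $s_{k+1}^-$. It follows that
$$\frac{\|x\|_{(t)}^2}{8\gamma^2n^2}\le V(t,x)\le\gamma^2\|x\|_{(t)}^2.$$

Define $R(t)$ by $x^\top R(t)^{-1}x=\gamma^{-2}V(t,x)$. Then (8) holds, because $K\subseteq K_\sigma(t)$ and $V$ does not increase. Moreover, $\rho_t(R(t))\le8\gamma^4n^2=9n^2$ for all $t$, and $\rho_t(R(t))\le4\gamma^2n\ln(m+1)\le5n\ln(m+1)$ for $t\in G$. This is (9). ∎

## References

[1] S. Ahmed, P. Bachmann, and S. Trenn, "Lyapunov characterization for ISS of impulsive switched systems," arXiv:2410.22521, 2024.

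[2] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision and Control*, 1999.

[3] J. P. Hespanha, D. Liberzon, and A. R. Teel, "Lyapunov conditions for input-to-state stability of impulsive systems," *Automatica*, vol. 44, pp. 2735–2744, 2008.

[4] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

[5] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[6] R. Essick, J.-W. Lee, and G. E. Dullerud, "Control of linear switched systems with receding horizon modal information," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[7] M. Della Rossa and R. M. Jungers, "Multiple Lyapunov functions and memory: A symbolic dynamics approach to systems and control," *SIAM J. Control Optim.*, vol. 62, no. 5, pp. 2695–2722, 2024.

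[8] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," in *Proc. Conf. Learning Theory*, 2022; arXiv:2206.07250.

[9] X. Li and B. Zhou, "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[10] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, pp. 1–6, 1987.

[11] G. Pisier, *Similarity Problems and Completely Bounded Maps*, 2nd ed., Lecture Notes in Mathematics 1618. Springer, 2001.
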